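# Fractional Global Routing with High-Precision Timing in a Near-Linear Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Held, Müller, Rotter, Scheifele, Traub, and Vygen reduced fractional global routing with static timing constraints to $O(s\omega^{-2}\log s)$ calls of an oracle that routes one net. Here $s$ counts nets, routing edges, and timing edges, and the parameter $\omega$ governs both the overload and the timing violation. We separate the two accuracies and improve the dependence on each. Given a feasible instance and an exact oracle, our randomized algorithm finds a fractional routing with congestion at most $1+\omega$ and worst slack at least $-\delta T$, where $T$ is the time horizon. It makes $O(s\omega^{-1}\log(s/(\omega\delta)))$ calls in expectation. With a $\sigma$-approximate oracle, congestion and delays lose a factor $\sigma$. The work between calls is polynomial, but not near-linear.**

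**We also prove that black-box algorithms need $\Omega(s/\omega)$ calls in the worst case if $\omega\ge Cs^{-1/4}$ and $\delta\le 1/(Cs)$, for a constant $C$. In this range our bound is optimal up to its logarithmic factor.**

***Index Terms*—global routing, timing constraints, resource sharing, column generation, oracle complexity**

## I. Introduction

A global router must respect edge capacities and signal deadlines. These two kinds of constraints tolerate errors differently. Capacities are estimates, and a small overload can be covered by a reserve. A late signal lowers the frequency of the whole chip, and a critical path may have almost no reserve at all.

The resource sharing approach treats both kinds alike. Each edge of the timing graph may exceed its delay capacity by the same relative amount as a routing edge, and these excesses add up along a path. To guarantee one more decimal digit of timing accuracy, the analysis asks for a hundred times as many Steiner tree computations. We show that a near-linear number of further computations per digit is enough.

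### A. Algorithms based on a routing oracle

Let $n$, $m$, and $k$ be the numbers of nets, routing edges, and timing edges, and let $s=n+m+k$. A *routing oracle* receives prices for space and delay and returns a cheap Steiner tree for one net. Such oracles are studied in [12], [13], [17].

Our starting point is Theorem 14 of Held et al. [12], which builds on the resource sharing algorithm of Müller, Radke, and Vygen [16]. For a feasible instance and an exact oracle, it uses $O(s\omega^{-2}\log s)$ calls and gives a fractional routing with congestion at most $1+\omega$ and worst slack at least $-\omega H$. Here
$$H=\max_P d_{\rm ub}(P)+\max_P\,\bigl(d_{\rm ub}(P)-d_{\rm lb}(P)\bigr)\,|E(P)|,$$
where $P$ ranges over the timing paths and $d_{\rm lb},d_{\rm ub}$ are given delay bounds. (The additional term "relax" in that theorem vanishes on feasible instances.)

Alternatively, every timing path can be a resource, as in Vygen [19]. Hähnle [11] showed how to maintain the prices of all paths implicitly; see [6], [7] for related work on gate sizing and buffering. Blankenburg et al. [1] extended resource sharing to ordered norms, and Kolmogorov [15] treated mixed packing and covering constraints over blocks. The bounds for these methods are quadratic in the reciprocal of the permitted violation.

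Cutting plane methods depend only logarithmically on the accuracy. However, Vaidya's method [18], applied to the Lagrangian dual, may query all $n$ nets in each of its $\tilde O(s)$ rounds. Dong et al. [9] minimize a sum of convex functions with a number of calls that is near-linear in the sum of their numbers of variables. This work is the closest to ours in spirit, since it also chooses carefully which summand to query. In routing, every net may use every routing edge, so their bound becomes $\tilde O(nm+k)$.

### B. Our contribution

Let $T$ be the latest required arrival time minus the earliest arrival time. Table I compares the bounds for a feasible instance and an exact oracle.

| Method | Oracle calls |
|---|---|
| Arrival time customers [12] | $s\,\bigl(\omega^{-2}+(H/T)^2\delta^{-2}\bigr)$ |
| Cutting planes [18] | $ns$ |
| Decomposable minimization [9] | $nm+k$ |
| **Theorem 9** (in expectation) | $s/\omega$ |

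TABLE I. Calls needed for congestion at most $1+\omega$ and worst slack at least $-\delta T$, without logarithmic factors.

Our main result, Theorem 9, improves the guarantee of [12] in three ways.

1. The number of calls depends logarithmically, instead of quadratically, on $1/\delta$.
2. The factor $\omega^{-2}$ drops to $\omega^{-1}$.
3. The constant $H$ disappears, and no delay bounds are needed.

If $n$, $m$, and $k$ have the same order and $\omega$ is fixed, the earlier bounds in Table I are quadratic in $s$ or in $1/\delta$, whereas ours is $O(s\log(s/\delta))$. Theorem 12 shows that $\Omega(s/\omega)$ calls are necessary for black-box algorithms, in the parameter range given in the abstract.

The improvement concerns oracle calls. Our algorithm solves linear programs and samples from convex bodies between calls, so we do not claim a smaller total running time than [12]. Like Theorem 14 of [12], our results are about fractional routings.

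The algorithm performs column generation [8], with prices proposed by a cutting plane method. Only $\tilde O(s)$ useful trees are needed. The difficulty is to find a net that has one without trying all nets. If we knew the delays of a feasible routing, they would tell us how to sample such a net. As we do not, we maintain a distribution over delay budgets and learn from the oracle's answers.

Reweighting to find violated constraints goes back to Clarkson [4], and exponential weights on a convex body to Cover [5]. The new ingredient is the update rule of Section IV, which learns from successful calls in one regime and from unsuccessful calls in the other.

Section II fixes the model. Sections III and IV explain how to choose the prices and the net. Section V combines them, and Section VI proves the lower bound.

## II. Routing with timing constraints

### A. The model

Let $\mathcal N$ be the set of nets and $R$ the set of routing resources. The timing graph is an acyclic digraph with edge set $E$. Its sources $v$ have arrival times $\mathrm{at}(v)$, and its sinks $v'$ have required arrival times $\mathrm{rat}(v')$. We assume that $n=|\mathcal N|$, $m=|R|$, $k=|E|$, and $T=\max\mathrm{rat}-\min\mathrm{at}$ are positive. The worst slack of a delay vector $x\in\mathbb R^E$ is
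$$\mathrm{slack}(x):=\min_P\Bigl(\mathrm{rat}(v')-\mathrm{at}(v)-\sum_{e\in E(P)}x_e\Bigr),$$
where $P$ ranges over all paths from a source $v$ to a sink $v'$. With one arrival time variable per vertex, a lower bound on $\mathrm{slack}(x)$ becomes a linear system of polynomial size.

As in [12], the delay of an edge is determined by one net. Thus $E$ is partitioned into possibly empty sets $E_N$ ($N\in\mathcal N$). We write $x_N$ for the restriction of $x$ to $E_N$.

Each net has a finite nonempty set $\mathcal Y_N$ of *solutions*, for example Steiner trees with wire types. A solution $Y\in\mathcal Y_N$ has a usage vector $u(Y)\in\mathbb R^R_{\ge0}$, measured relative to the capacities, and a delay vector $d(Y)\in\mathbb R^{E_N}_{\ge0}$. This covers linear and Elmore delays.

A *fractional routing* $b$ chooses a convex combination of solutions for every net. Its usages $u_N(b)$ and delays $d(b)\in\mathbb R^E$ are the corresponding averages. Its congestion is $\mathrm{cong}(b):=\|\sum_Nu_N(b)\|_\infty$. We call $b$ *feasible* if $\mathrm{cong}(b)\le1$ and $\mathrm{slack}(d(b))\ge0$. An instance is feasible if it has such a $b$.

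A *$\sigma$-oracle* receives a net $N$ and prices $y\in\mathbb R^R_{\ge0}$ and $w_N\in\mathbb R^{E_N}_{\ge0}$. It returns $Y\in\mathcal Y_N$, together with $u(Y)$ and $d(Y)$, such that $y\cdot u(Y)+w_N\cdot d(Y)$ is at most $\sigma$ times the minimum. We take the oracle to be deterministic and $\sigma\ge1$ to be known. It is *exact* if $\sigma=1$.

*Work* means arithmetic operations outside the oracle. Polynomial bounds on work may also depend polynomially on the encoding length of the input and of the oracle's answers.

### B. Delay budgets

Fix $0<\omega,\delta\le1$. Up to and including the proof of Theorem 9, we scale time so that $T=1$ and fix a feasible fractional routing $b^*$. It is used only in the analysis. Let $u_N^*:=u_N(b^*)$ and $x^*:=d(b^*)$.

Write $\bar u:=u/\sigma$ and $\bar d:=d/\sigma$. Every answer $Y$ of the oracle satisfies
$$y\cdot\bar u(Y)+w_N\cdot\bar d(Y)\le y\cdot u_N^*+w_N\cdot x_N^*.\tag{1}$$

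Define
$$\rho:=\frac{\delta}{2k},\qquad X:=\{x\in\mathbb R^E_{\ge0}:\mathrm{slack}(x)\ge-\delta/2\},\qquad B:=x^*+[0,\rho]^E.$$
We call the points of $X$ *delay budgets*. Every edge lies on a source-sink path, and every path has at most $k$ edges. Hence
$$B\subseteq X\qquad\text{and}\qquad[0,\rho]^E\subseteq X\subseteq[0,2]^E.\tag{2}$$
The function $h(w):=\max_{x\in X}w\cdot x$ can be evaluated by linear programming.

### C. Tools

We use three known results.

*Theorem 1 (Vaidya [18]):* Let $0<\gamma<M$. There is a method that, in each round, proposes a point of $\mathbb R^s$ and receives a closed halfspace not containing this point. After $O(s\log(sM/\gamma))$ rounds, the intersection of $[-M,M]^s$ with the received halfspaces contains no cube of side length $\gamma$. Each round takes polynomial work.

*Theorem 2 (Borell [2]; see [3, Section 2.4]):* There is an absolute constant $\kappa\ge1$ with the following property. If $\mu$ is a probability measure with a log-concave density, $a$ is an affine function, and $\alpha>0$ satisfies $\alpha\ge\mathbb E_\mu|a|$, then $\mathbb E_\mu e^{|a|/(\kappa\alpha)}\le2$.

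From $e^z\ge1+z^2/2$ for $z\ge0$ and from Jensen's inequality, respectively, we get
$$\mathbb E_\mu a^2\le2\kappa^2\alpha^2,\qquad \ln\mathbb E_\mu e^{\eta|a|/\alpha}\le\eta\kappa\quad(0\le\eta\le1/\kappa).\tag{3}$$

*Theorem 3 ([10], [14]):* Suppose a convex body is given by a membership test, an inscribed ball of radius $r_1$, and a circumscribed ball of radius $r_2$. One can sample from it within total variation distance $\varepsilon$ of the uniform distribution. The number of tests and operations is polynomial in the dimension, $\log(r_2/r_1)$, and $1/\varepsilon$.

## III. Choosing the prices

We maintain a *pool* $\mathcal P$, consisting of a nonempty set $\mathcal P_N\subseteq\mathcal Y_N$ for each net. The pool is *sufficient* if some fractional routing $b$ supported on it satisfies
$$\mathrm{cong}(b)\le\sigma(1+\omega)\qquad\text{and}\qquad\mathrm{slack}(\bar d(b))\ge-\delta.\tag{4}$$
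A linear program decides this and finds $b$.

In addition to the prices $y$ and $w$, we use a threshold $c_N$ for each net. Let $M:=4/\rho$. Let $Z$ be the convex set of all $(y,w,c)\in[-M,M]^s$ with
$$y,w\ge0,\qquad\|y\|_1\le2,\qquad\sum_Nc_N\ge\|y\|_1+h(w)+\frac\omega2.\tag{5}$$
A point outside $Z$ can be separated from $Z$ by linear programming over $X$, without calling the oracle.

Each solution $Y\in\mathcal Y_N$ defines the inequality
$$c_N\le y\cdot\bar u(Y)+w_N\cdot\bar d(Y).\tag{6}$$
Let $Z(\mathcal P)$ consist of the points of $Z$ that satisfy (6) for all solutions in the pool.

*Lemma 4:* If $\mathcal P$ is not sufficient, then $Z(\mathcal P)$ contains a cube of side length $\gamma:=\omega/(4s)$.

PROOF. The vectors $(\sum_N\bar u_N(b),\bar d(b))$, for $b$ supported on the pool, form a compact convex set. It is disjoint from the closed convex set
$$\{(z,x):z\le(1+\omega)\mathbf 1,\ x\le x'+\rho\mathbf 1\text{ for some }x'\in X\},$$
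because every such $x$ has slack at least $-\delta$.

Separate the two sets strictly. The second set is closed under decreasing coordinates, so we obtain a nonzero vector $(y,w)\ge0$ with
$$\sum_Ng_N>(1+\omega)\|y\|_1+h(w)+\rho\|w\|_1,$$
where $g_N:=\min_{Y\in\mathcal P_N}\bigl(y\cdot\bar u(Y)+w_N\cdot\bar d(Y)\bigr)\ge0$.

Scale $(y,w)$ so that $\omega\|y\|_1+\rho\|w\|_1=\omega$. Then $\|y\|_1\le1$ and $\|w\|_1\le1/\rho$. We can choose $c_N\in[0,g_N]$ with
$$\sum_Nc_N=\|y\|_1+h(w)+\omega\le2+2/\rho\le3/\rho.$$

Now increase each coordinate of $y$ and $w$, and decrease each coordinate of $c$, by any amount in $[0,\gamma]$. The inequalities (6) of the pool remain valid, since usages and delays are nonnegative. The point stays in $[-M,M]^s$, and $\|y\|_1$ stays below 2. By (2), the value $\sum_Nc_N-\|y\|_1-h(w)$ drops by at most $(n+m+2k)\gamma\le\omega/2$. So (5) holds as well. ∎

*Corollary 5:* There is a number $L=O(s\log(s/(\omega\delta)))$ with the following property. If the method of Theorem 1 has received $L$ halfspaces, each of which contains $Z$ or is the inequality (6) of a solution in $\mathcal P$, then $\mathcal P$ is sufficient.

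PROOF. All these halfspaces contain $Z(\mathcal P)$. Apply Theorem 1 and Lemma 4. ∎

## IV. Choosing the net

Let $(y,w,c)\in Z$. We call an oracle call for $N$ at prices $(y,w_N)$ *successful* if its answer violates (6). Let $U$ be the set of nets for which the call would be successful. The algorithm does not know $U$.

### A. The surplus of a net

For a delay budget $x$, define the *surplus* of net $N$ by
$$a_N(x):=c_N-w_N\cdot x_N.$$
This is what remains of the threshold after paying for the budgeted delays. Write $a_N^+:=\max\{a_N,0\}$.

*Lemma 6:* The following statements hold.

(a) $\sum_Na_N(x)\ge\|y\|_1+\omega/2$ for all $x\in X$.

(b) $\sum_{N\notin U}a_N^+(x)\le\|y\|_1\le2$ for all $x\in B$.

(c) $\sum_{N\in U}a_N(x)\ge\omega/2$ for all $x\in B$.

PROOF. Statement (a) follows from (5) and $w\cdot x\le h(w)$.

If $N\notin U$, then (6) and (1) give $c_N\le y\cdot u^*_N+w_N\cdot x^*_N$. For $x\in B$ we have $x\ge x^*$, and therefore $a_N^+(x)\le y\cdot u_N^*$. Summing and using $\sum_Nu_N^*\le\mathbf 1$ proves (b).

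Subtracting (b) from (a) proves (c). ∎

### B. Learning the delay budgets

We maintain a positive log-concave function $f$ on $X$, initially $f\equiv1$. Let $\mu$ be the probability measure with density proportional to $f$. Nets are sampled according to weights $\alpha_N$ with
$$\mathbb E_\mu|a_N|+\frac1n\ \le\ \alpha_N\ \le\ 2\,\mathbb E_\mu|a_N|+\frac1n.\tag{7}$$

The update depends on $S:=\sum_N\alpha_N$. If $S$ is small, we follow Lemma 6(c) and reward budgets that give a successful net a large surplus. If $S$ is large, we follow Lemma 6(b) and penalize budgets that give an unsuccessful net a large surplus. The step size is the constant $\eta:=1/(16\kappa^2)$. It does not shrink with $\omega$, and this is why we lose only one factor $1/\omega$.

**Algorithm 1** One trial at a point $(y,w,c)\in Z$

1. Compute weights $\alpha_N$ satisfying (7), and set $S:=\sum_N\alpha_N$.
2. Draw a net $N$ with probability $\alpha_N/S$. Call the oracle for $N$ at prices $(y,w_N)$.
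3. If $S\le18$ and the call is successful, multiply $f$ by $\exp(\eta a_N/\alpha_N)$.
4. If $S>18$ and the call is unsuccessful, multiply $f$ by $\exp(-\eta a_N^+/\alpha_N)$.

Both exponents are concave in $x$, so $f$ remains log-concave.

Let $\mathbb E_B$ denote the average over $x\in B$. We measure progress by
$$\Phi:=\mathbb E_B\ln\frac{f(x)}{\int_Xf}.$$
Initially $\Phi=-\ln\mathrm{vol}(X)\ge-k\ln2$. By Jensen's inequality, we always have $\Phi\le\ln(\mu(B)/\mathrm{vol}(B))\le k\ln(1/\rho)$. Thus
$$\Phi-\Phi_{\rm initial}\le k\ln(4k/\delta).\tag{8}$$
The potential does not involve $(y,w,c)$, so it is unaffected when the prices change.

*Lemma 7:* Fix $f$, the point $(y,w,c)\in Z$, and weights satisfying (7). Let $p:=\sum_{N\in U}\alpha_N/S$ be the probability of success. The expected change of $\Phi$ in the trial is at least
$$\eta\Bigl(\frac\omega{36}-\kappa p\Bigr).$$

PROOF. Multiplying $f$ by $e^\varphi$ changes $\Phi$ by $\mathbb E_B\varphi-\ln\mathbb E_\mu e^\varphi$.

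Case 1: $S\le18$. Only nets in $U$ cause an update. By (3) and Lemma 6(c), the expected change is at least
$$\sum_{N\in U}\frac{\alpha_N}S\Bigl(\frac{\eta\,\mathbb E_Ba_N}{\alpha_N}-\eta\kappa\Bigr)\ \ge\ \frac{\eta\omega}{2S}-\eta\kappa p\ \ge\ \eta\Bigl(\frac\omega{36}-\kappa p\Bigr).$$

Case 2: $S>18$. Only nets outside $U$ cause an update. We have $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Together with $\ln z\le z-1$ and (3), this gives
$$\ln\mathbb E_\mu e^{-\eta a_N^+/\alpha_N}\le-\frac{\eta\,\mathbb E_\mu a_N^+}{\alpha_N}+\eta^2\kappa^2.$$
As $\eta^2\kappa^2=\eta/16$, the expected change is at least
$$\frac\eta S\Bigl(\sum_{N\notin U}\mathbb E_\mu a_N^+-\sum_{N\notin U}\mathbb E_Ba_N^+\Bigr)-\frac\eta{16}.\tag{9}$$

The second sum is at most 2 by Lemma 6(b). For the first sum, Lemma 6(a) shows that $\sum_Na_N\ge0$ on $X$, and hence $\sum_N|a_N|\le2\sum_Na_N^+$ on $X$. So (7) yields $S\le4\sum_N\mathbb E_\mu a_N^++1$. The nets in $U$ contribute at most $\sum_{N\in U}\alpha_N=pS$ to $\sum_N\mathbb E_\mu a_N^+$. Therefore (9) is at least
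$$\frac\eta S\Bigl(\frac{S-1}4-pS-2\Bigr)-\frac\eta{16}=\eta\Bigl(\frac3{16}-\frac9{4S}-p\Bigr)\ge\eta\Bigl(\frac1{16}-p\Bigr).$$
The claim follows because $\omega\le1\le\kappa$. ∎

### C. Computing the weights

*Lemma 8:* Suppose $f$ results from at most $I\ge1$ trials, all with weights at least $1/n$. Let $0<\pi<1$. Without oracle calls, we can compute weights $\alpha_N\ge1/n$ that satisfy (7) with probability at least $1-\pi$. The work is polynomial in $s$, $I$, $1/\pi$, and $\log(1/\delta)$.

PROOF. Suppose first that we have $\ell$ independent samples from $\mu$. Let $\alpha_N$ be $1/n$ plus $3/2$ times the sample mean of $|a_N|$. By (3) and Chebyshev's inequality, this mean lies between $\frac23\mathbb E_\mu|a_N|$ and $\frac43\mathbb E_\mu|a_N|$, except with probability at most $18\kappa^2/\ell$. So $\ell=\lceil36\kappa^2n/\pi\rceil$ samples give (7) with probability at least $1-\pi/2$.

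It remains to sample within total variation distance $\pi/(2\ell)$ of $\mu$. We use a standard lifting to reduce this to Theorem 3.

The function $F:=-\ln f$ is a sum of at most $I$ explicit convex piecewise linear terms. It is Lipschitz with constant $\Lambda:=InkM$. Find a minimizer $x^\circ$ of $F$ on $X$ by linear programming, and put $G:=F-F(x^\circ)$. For an integer $q\ge2$, consider the convex body
$$K:=\{(x,v)\in X\times\mathbb R^q:\|v\|_\infty\le1-G(x)/q\}\subseteq[-2,2]^{k+q}.$$
Shrinking $[0,\rho]^E$ towards $x^\circ$ by the factor $1/(2k\Lambda)$ gives a cube in $X$ on which $G\le1$. Its product with $[-\frac12,\frac12]^q$ lies in $K$. Thus Theorem 3 applies.

For a uniform point of $K$, the density of $x$ is proportional to $((1-G/q)^+)^q$. This function lies between $(1-G^2/q)e^{-G}$ and $e^{-G}$. So the distance of this distribution from $\mu$ is at most $\mathbb E_\mu G^2/q$.

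Convexity gives $G((x+x^\circ)/2)\le G(x)/2$, and hence $\int_Xe^{-G/2}\le2^k\int_Xe^{-G}$. This means $\mathbb E_\mu e^{G/2}\le2^k$, which implies $\mathbb E_\mu G^2=O(k^2)$. A value $q=O(k^2\ell/\pi)$ therefore suffices. ∎

## V. Overall algorithm

Algorithm 2 combines the two parts. The function $f$ is kept when the prices change.

**Algorithm 2** Global routing with high-precision timing

1. Initialize the pool by one oracle call per net, at arbitrary prices. Set $f\equiv1$ and start the method of Theorem 1.
2. While the pool is not sufficient:
   - (a) While the proposed point $(y,w,c)$ is outside $Z$, give the method a halfspace that separates it from $Z$.
   - (b) Perform one trial (Algorithm 1) at $(y,w,c)$.
   - (c) If the call was successful, add its answer to the pool and give its inequality (6) to the method. Otherwise keep the proposed point.
3. Return a fractional routing on the pool that satisfies (4).

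*Theorem 9:* Let $0<\omega,\delta\le1$. Given a feasible instance and a $\sigma$-oracle, a randomized algorithm computes a fractional routing $b$ with
$$\mathrm{cong}(b)\le\sigma(1+\omega)\qquad\text{and}\qquad\mathrm{slack}\bigl(d(b)/\sigma\bigr)\ge-\delta T.$$
The output always satisfies these bounds. The expected number of oracle calls is
$$O\Bigl(\frac s\omega\log\frac s{\omega\delta}\Bigr),$$
and the expected work is polynomial in $s$, $1/\omega$, and $\log(1/\delta)$.

PROOF. The bounds on the output are (4). By Corollary 5, steps (a) and (c) together produce at most $L$ halfspaces. In particular, at most $L$ trials are successful.

Assume first that the weights always satisfy (7). Let $\tau$ be the number of trials, and fix an integer $i$. Sum Lemma 7 over the first $\min\{\tau,i\}$ trials and take expectations. The expected sum of the conditional success probabilities equals the expected number of successes, which is at most $L$. By (8),
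$$k\ln\frac{4k}\delta\ \ge\ \eta\Bigl(\frac\omega{36}\,\mathbb E\min\{\tau,i\}-\kappa L\Bigr).$$
Letting $i\to\infty$ gives
$$\mathbb E\tau\le I_0:=\frac{36}\omega\Bigl(\frac k\eta\ln\frac{4k}\delta+\kappa L\Bigr)=O\Bigl(\frac s\omega\log\frac s{\omega\delta}\Bigr).$$

Now compute the weights by Lemma 8, with $I:=\lceil4I_0\rceil$ and $\pi:=1/(4I)$. An *attempt* is a run of Algorithm 2 that is abandoned if the pool is still insufficient after $I$ trials. It makes at most $n+I$ oracle calls and takes polynomial work.

Compare an attempt with an ideal run in which incorrect weights are replaced by correct ones. During the first $I$ trials, the two differ with probability at most $1/4$. By Markov's inequality, the ideal run needs more than $I$ trials with probability at most $1/4$. So an attempt returns a routing with probability at least $1/2$. We repeat independent attempts until one does. ∎

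We next specialize to the setting of the second part of [12, Theorem 14].

*Corollary 10:* Consider a feasible instance in the linear delay model with a bounded number of pins per net. Within the bounds of Theorem 9, using a polynomial-time oracle, we obtain a fractional routing with congestion at most $1+\omega$ and worst slack at least $-\delta T$. If $\delta<1$ and some feasible fractional routing has worst slack at least $\delta T$, we can obtain congestion at most $1+\omega$ with no timing violation.

PROOF. An exact polynomial-time oracle exists by [12, Corollary 12]. For the second statement, first decrease all required arrival times by $\delta T$. ∎

The first part of [12, Theorem 14] minimizes the maximum usage, assuming that the optimum lies in $[\frac12,2]$. A standard search with increasing accuracy gives the following counterpart.

*Corollary 11:* Let $\lambda^*$ be the minimum congestion of a fractional routing with nonnegative worst slack, and assume $\frac12\le\lambda^*\le2$. Given a $\sigma$-oracle, and within the bounds of Theorem 9, we can compute $b$ with $\mathrm{slack}(d(b)/\sigma)\ge-\delta T$ such that $\mathrm{cong}(b)\le\sigma(1+\omega)\lambda^*$ with probability at least $3/4$.

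PROOF. We maintain numbers $\lambda_1<\lambda_2$ and a routing that satisfies the slack bound and has congestion at most $\sigma\lambda_2$. Start with $\lambda_1=\frac12$ and $\lambda_2=4$. The first routing comes from Theorem 9 with halved usages and congestion accuracy 1.

While $\theta:=\lambda_2/\lambda_1>1+\omega$, perform the following test. Divide the original usages by $\lambda:=\lambda_1\theta^{1/3}$ and make attempts with congestion accuracy $\theta^{1/3}-1\le1$. If one returns a routing, keep it and set $\lambda_2:=\lambda_1\theta^{2/3}$. Otherwise set $\lambda_1:=\lambda$. Attempts are well defined and obey their bounds on calls and work even if $\lambda<\lambda^*$, because Lemmas 4 and 8 do not use the congestion of $b^*$.

Each test multiplies $\ln\theta$ by $2/3$, so the number of tests is known in advance. The $i$-th test from the end has accuracy $\Omega((3/2)^i\omega)$. Give it $i+2$ attempts. The bound on calls follows because $\sum_i(i+2)(2/3)^i$ converges.

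The probability that some test with $\lambda\ge\lambda^*$ returns nothing is at most $\sum_{i\ge1}2^{-i-2}=1/4$. If this does not happen, then $\lambda_1\le\lambda^*$ throughout, and finally $\lambda_2\le(1+\omega)\lambda^*$. ∎

## VI. A lower bound

One may hope for a logarithmic dependence on $1/\omega$ as well. We show that this is incompatible with a near-linear dependence on $s$.

Call an algorithm *black-box* if it learns about the sets $\mathcal Y_N$ only from the oracle and combines only solutions that the oracle has returned. Algorithm 2 and the resource sharing phase of [12] are of this kind. Our instances belong to the abstract model of Section II-A. They hide an augmenting path among the nets. Distributing a chain over the components of a problem is a known technique for finite sums; see Woodworth and Srebro [20].

*Theorem 12:* Let $0<\omega\le\frac12$ and $n\ge2\omega^{-4}$. For every randomized black-box algorithm, there is a feasible instance with $n$ nets, $k=n$, $m\le n$, and an exact oracle, such that the following holds. The probability that the algorithm finds, within $n/(32\omega)$ calls, a fractional routing with congestion at most $1+\omega$ and worst slack at least $-T/(8n)$ is at most $1/3$.

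PROOF. Put $J:=\lfloor1/(2\omega)\rfloor$, $t:=4(J+1)$, and $q:=J(J+1)t$. The resources form disjoint groups $R_1,\dots,R_J$ of size $q$. Since $J+1\le1/\omega$, we have $m=4J^2(J+1)^2\le\omega^{-4}$.

The timing graph is a path with one edge per net. It has arrival time 0 and required arrival time $T=2n-J-1$.

Every net has the following *common* solutions:

- a slow solution with delay 2 and usage zero;
- for every $j$ and every $A\subseteq R_j$ with $|A|=t$, a fast solution with delay 1 and usage $\mathbf 1_{R_j}-\frac1t\mathbf 1_A$.

Choose resources $r_j\in R_j$ and nets $N_0,\dots,N_J$ independently and uniformly. Let $e_j$ be the unit vector of $r_j$. Net $N_j$ gets an additional *hidden* fast solution $Y_j$ with delay 1, where
$$u(Y_0)=e_1,\qquad u(Y_j)=\mathbf 1_{R_j}-e_j+e_{j+1}\quad(0<j<J),\qquad u(Y_J)=\mathbf 1_{R_J}-e_J.$$
The oracle returns a cheapest solution. It breaks ties by a fixed order in which the common solutions precede $Y_0,\dots,Y_J$.

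*Feasibility.* The nets $N_j$ are distinct except with probability at most $(J+1)^2/(2n)\le1/16$. If they are distinct, use all hidden solutions and make the other nets slow. The total delay is $T$ and the total usage is $\mathbf 1$, so the instance is feasible.

*The solution $Y_J$ is needed.* Worst slack at least $-T/(8n)\ge-1/4$ requires total weight at least $J+3/4$ on fast solutions. Every fast solution other than $Y_J$ uses at least $1-1/t$ of $r_1,\dots,r_J$ in total. Without $Y_J$, the congestion is therefore at least
$$\frac{(J+3/4)(1-1/t)}J>1+\frac1{2J}\ge1+\omega.$$

It remains to bound the probability that the oracle returns $Y_J$. Fix the random choices of the algorithm, and allow it $Q:=\lfloor n(J+1)/16\rfloor\ge\lfloor n/(32\omega)\rfloor$ calls.

*A staged oracle.* Consider a second oracle that works in stages $0,\dots,J$. In stage $j$, it answers as if $Y_0,\dots,Y_j$ were the only hidden solutions. The stage ends with its first call for $N_j$. After stage $J$, this oracle agrees with the true one. We run the algorithm with the staged oracle.

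Condition on $N_0,\dots,N_{j-1}$ and on all $r_i$. In stage $j$, the algorithm then follows a fixed sequence of nets until it hits the uniformly distributed net $N_j$. So the stage is completed within $n/8$ calls with probability at most $1/8$.

Completing all stages within $Q$ calls requires at least half of them to be this short. By Markov's inequality, this has probability at most $1/4$. The staged oracle returns $Y_J$ only if all stages are completed.

*Comparing the oracles.* Consider a call in stage $j$ with routing prices $y$. The true answer can differ only if it is some $Y_i$ with $i>j$. Let $A$ consist of the $t$ most expensive resources of $R_i$, with ties broken in a fixed way. If $r_i\notin A$, then
$$y\cdot u(Y_i)\ge y\cdot\mathbf 1_{R_i}-y_{r_i}\ge y\cdot\bigl(\mathbf 1_{R_i}-\tfrac1t\mathbf 1_A\bigr),$$
and a common solution is preferred. Thus returning $Y_i$ requires that the queried net is $N_i$ and that $r_i\in A$.

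The calls made before stage $i$ are determined by $N_0,\dots,N_{i-1}$ and $r_1,\dots,r_{i-1}$. They are independent of $(N_i,r_i)$. For a given call and a given $i$, the event above therefore has probability at most $t/(nq)$. Hence the two oracles ever disagree with probability at most $QJt/(nq)\le1/16$.

Altogether, the true oracle returns $Y_J$ with probability at most $5/16$. Conditioned on the nets $N_j$ being distinct, this probability is at most $1/3$. Averaging over the random choices of the algorithm yields an instance as claimed. ∎

These instances have $s\le3n$. For $\delta=1/(8n)$, Theorem 9 solves them with $O((s/\omega)\log s)$ expected calls, while Theorem 12 requires $\Omega(s/\omega)$.

## VII. Conclusion

For feasible instances of fractional global routing, timing accuracy costs only a logarithmic factor in oracle calls. Congestion accuracy costs a factor $1/\omega$, and black-box algorithms cannot avoid this in the range of Theorem 12.

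We have not implemented the algorithm. Its main obstacle in practice is the work between calls. Since (7) asks only for constant-factor estimates, a simpler representation of the delay budgets may be enough. It also remains open whether the same number of calls can be achieved deterministically.
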